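# Posterior concentrations of wide Bayesian neural networks with Gaussian priors: a quadratic width threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian neural networks (BNNs) with Gaussian priors are known to avoid the curse of dimensionality when they have fewer parameters than observations. At infinite width they become Gaussian processes and lose this ability. We locate the transition for ReLU networks of every fixed depth. With $n$ observations and width $r=n^a$, $a>1/2$, the ordinary posterior can concentrate at a dimension-free polynomial rate if and only if $a<2$. We also find the price of width below this threshold. If the narrowest hidden layer has width $r$ and the likelihood is raised to the power $\alpha$, the best dimension-free squared error over the Barron ball is $(r/(\alpha n^2))^{1/3}$, up to logarithmic factors. The lower bound allows hyperpriors on the variances and holds for a true function consisting of one neuron. It yields a polynomial cold posterior effect under a correctly specified likelihood. Finally, we show that in fixed dimension a diffuse Gaussian prior on the biases removes the threshold.

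## 1 Introduction

Independent Gaussian weights are the default prior for Bayesian Neural Networks (BNNs). Kong and Kim (2025) gave this choice a frequentist justification. They proved that the posterior of a fully-connected network concentrates at a near-minimax rate, and that the exponent is free of the input dimension when the true function has a hierarchical composition structure. Their networks have width below $\sqrt n$ and fewer than $n$ parameters.

Networks used in practice are much larger, and some deterioration with size is inevitable. As the width tends to infinity, the prior converges to a Gaussian process (Neal, 1996), and Gaussian process posteriors cannot exploit compositional structure optimally (Giordano et al., 2022). It is therefore natural to ask how wide a Gaussian BNN may be, and how much accuracy is lost on the way.

This paper answers both questions. Let $r$ be the smallest hidden width and $\alpha$ the power of the likelihood, so that $\alpha=1$ gives the ordinary posterior.

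1. **The threshold is $r=n^2$.** For $r=n^a$ with $1/2<a<2$, the ordinary posterior of a suitably scaled Gaussian prior avoids the curse of dimensionality. For $a\ge2$ no prior in a broad Gaussian class does (Theorem 4).
2. **The rate is $(r/(\alpha n^2))^{1/3}$.** We prove upper and lower bounds on the dimension-free squared error that match up to logarithmic factors (Theorems 2 and 3). The rate moves from the minimax value $n^{-1/2}$ at $r/\alpha=\sqrt n$ to a constant at $r/\alpha=n^2$. Thus cooling the posterior undoes the effect of width, whereas tuning the variances within the class cannot.
3. **The scale of the biases matters.** The lower bound assumes that the biases do not dominate the pre-activations. With diffuse biases and fixed dimension, tempered posteriors are adaptive and near-minimax at every polynomial width $r\ge\sqrt n$ (Theorem 5).

One case is not settled completely. For $\alpha\ge1$ and several hidden layers, we attain the rate in item 2 with an architecture whose earlier layers are wider than the last. For equal widths we attain it when $\alpha<1$, and for the predictive risk when $\alpha=1$. For the estimation error at equal widths and $\alpha=1$ we prove the square root of this rate, which suffices for item 1.

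## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $x^{(j)}$ for the coordinates of $x$. The input space $\mathcal X$ is the unit ball of $\mathbb R^d$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The empirical and population $L_2$ norms are $\|\cdot\|_{2,n}$ and $\|\cdot\|_{2,\mathrm P_X}$. We put $\rho(t)=\max(t,0)$ and denote truncation to $[-F,F]$ by $T_F$.

Outside Section 5 and Appendix C, the depth $L$ is fixed. The constants $c,C>0$ may then depend on $L$ and on the constants $A,m$ introduced below, but not on $n$, $d$, $\mathrm P_X$ or the widths.

The Barron ball $\mathcal B_d(B)$ consists of the functions
$$f_0(x)=B\,\mathbb E\big[\varsigma\,\rho(u^\top x+v)\big],$$
where $(\varsigma,u,v)$ is any random triple with $\varsigma\in\{-1,1\}$ and $|u|^2+v^2\le1$. Its minimax squared error is $n^{-(d+3)/(2d+3)}$ up to logarithmic factors (Parhi and Nowak, 2023), so the best dimension-free exponent is $1/2$.

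### 2.2 Deep Neural Networks with Gaussian priors

Consider a fully-connected ReLU network with hidden widths $r_1,\dots,r_L$, and let $r=\min_l r_l$.

**Definition 1.** For $\gamma>0$ and $s=(s_1,\dots,s_{L+1})\in[0,\infty)^{L+1}$, the prior $\Pi_{\gamma,s}$ is given by
$$\Phi_0(x)=x,\qquad \Phi_l=\sqrt{2/r_l}\;\rho(W_l\Phi_{l-1}+s_lb_l),\qquad f=\gamma\,(W_{L+1}\Phi_L+s_{L+1}b_{L+1}),$$
where all entries of all $W_l$ and $b_l$ are independent $N(0,1)$.

This normalization loses no generality, by the rescaling lemma of Kong and Kim (2025). Suppose that the weights and biases in layer $l$ of an ordinary network have standard deviations $\sigma_l>0$ and $\tau_l$. Set $a_0=1$ and $a_l=\sqrt{r_l/2}\,\sigma_la_{l-1}$. The network function then has law $\Pi_{\gamma,s}$ with
$$s_l=\frac{\tau_l}{\sigma_la_{l-1}},\qquad \gamma=\sigma_{L+1}a_L .$$

### 2.3 Large-width results for BNNs

The Gaussian limit of deep networks was established by Matthews et al. (2018) and quantified by Basteri and Trevisan (2024). Papagiannouli et al. (2026) describe feature learning at large width through large deviations. In statistical physics, finite-width effects are often studied with $r$ proportional to $n$ (Li and Sompolinsky, 2021). Rubin et al. (2025) give scaling arguments for the prior cost of several mechanisms of feature learning, including the specialization of a few neurons. That mechanism also underlies our upper bound.

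The separation between trained networks and fixed features is well known (Bach, 2017). Yehudai and Shamir (2019) show that it already occurs for a single neuron. Our lower bound differs in that all layers are learned, so the features are not fixed.

### 2.4 Posterior concentration results for BNNs

Near-minimax rates have been proved for sparse priors (Polson and Ročková, 2018) and for dense priors on networks of controlled size (Kong and Kim, 2025). Castillo and Egels (2024) allow any polynomial width of at least $\sqrt n$. They use heavy-tailed weights, together with a tempered likelihood or a special prior on the noise level. Wenzel et al. (2020) observed empirically that cold posteriors can outperform the ordinary one. To our knowledge, the dependence of the optimal concentration rate on the width has not been determined for Gaussian priors.

## 3 Approximation using wide DNNs close to the prior

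In a wide network it is too expensive to place every parameter near that of an approximating network. We instead look for a distribution $\nu$ on the parameters that approximates $f_0$ and is close to the prior in Kullback–Leibler divergence. Put
$$\Delta(\nu,f_0)=\sup_{x\in\mathcal X}\int (f(x)-f_0(x))^2\,d\nu .$$

**Theorem 1.** *Let $r_L=r$, $s=(1,\dots,1)$, $\gamma>0$ and $1\le K\le r/2$. For every $f_0\in\mathcal B_d(B)$ there is a distribution $\nu$ with*
$$\Delta(\nu,f_0)\le C\Big(\gamma^2+\frac{B^2}K\Big)\log(2K),\qquad \mathrm{KL}(\nu\|\Pi_{\gamma,s})\le C\Big(K+\frac{B^2r}{\gamma^2K}\Big)\log(2K).$$

The proof is given in Appendix A. It shifts at most $2K$ neurons of the last hidden layer. These neurons keep their prior noise, and the resulting bias is removed by a telescoping sum in the style of multilevel Monte Carlo (Giles, 2008).

## 4 Posterior Concentration

We observe independent pairs $\mathcal D^{(n)}=\{(X_i,Y_i)\}_{i\le n}$ with
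$$X_i\sim \mathrm P_X,\qquad Y_i=f_0(X_i)+\xi_i,\qquad \xi_i\sim N(0,1),$$
where $\mathrm P_X$ is an arbitrary distribution on $\mathcal X$ and $\xi_i$ is independent of $X_i$. For a prior $\Pi$ and $\alpha>0$, define
$$d\Pi_{n,\alpha}\ \propto\ \exp\Big(-\frac\alpha2\sum_i(Y_i-f(X_i))^2\Big)\,d\Pi .$$
This posterior is called tempered for $\alpha<1$, ordinary for $\alpha=1$ and cold for $\alpha>1$. Let $\bar f$ be its mean, and put
$$\mathcal R_\alpha=\mathbb E_0\int\|f-f_0\|_{2,n}^2\,d\Pi_{n,\alpha}\ \ge\ \mathbb E_0\|\bar f-f_0\|_{2,n}^2 .$$
By Markov's inequality, the posterior concentrates at the rate $\mathcal R_\alpha^{1/2}$. We also consider the average risk of the ordinary predictive distribution,
$$\mathcal P=\frac1n\sum_{i=1}^n\mathbb E_0\,\mathrm{KL}\Big(N(f_0(X_i),1)\,\Big\|\,p(\cdot\mid X_i,\mathcal D^{(i-1)})\Big).$$

Throughout this section, $A\ge1$ is an arbitrary fixed constant, $n$ is sufficiently large, and
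$$\frac1A\le\alpha\le n^A,\qquad \frac r\alpha\ge\sqrt n\log^2n,\qquad \varepsilon_n^2:=\min\Big\{1,\Big(\frac r{\alpha n^2}\Big)^{1/3}\Big\}. \tag{1}$$

### 4.1 Condition for priors

**Assumption 1.** $\Pi$ is a mixture of the priors $\Pi_{\gamma,s}$ over a hyperprior supported on $\{\gamma\le n^A,\ \max_ls_l\le A\}$. The hyperprior may depend on $n$, $d$, $\alpha$ and the widths.

**Example 1 (Standard Gaussian prior).** If the widths are equal and all parameters are $N(0,1)$, then $s_l\le1$ and $\gamma=(r/2)^{L/2}$. Assumption 1 holds at every polynomial width.

**Example 2 (Fan-in scaling).** Let the biases and first-layer weights have fixed variances, and let later weights have variance proportional to $1/r_{l-1}$. Then $\gamma$ and $s$ are constants. A mean-field output layer changes $\gamma$ to order $r_L^{-1/2}$, which is also allowed.

**Example 3 (Hierarchical prior).** In Example 2, the output scale may be given any hyperprior on $(0,n^A]$.

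### 4.2 Upper bounds

**Theorem 2.** *Suppose that $r_L=r\le\alpha n^2$. Let $\Pi=\Pi_{\gamma,s}$ with $\gamma^2=\varepsilon_n^2/\alpha$ and $s=(1,\dots,1)$. The following hold for all $d$, all $\mathrm P_X$ and all $f_0\in\mathcal B_d(1)$.*

*a) If $\alpha<1$, then $\mathcal R_\alpha\le C(1-\alpha)^{-1}\varepsilon_n^2\log n$.*

*b) If $\alpha=1$, then $\mathcal P\le C\varepsilon_n^2\log n$ and $\mathcal R_1\le C\varepsilon_n\log n$.*

*c) If $\alpha\ge1$ and $r_l\ge\alpha n^2$ for every $l<L$, then $\mathcal R_\alpha\le C\varepsilon_n^2\log n$.*

*For $\alpha\le1$, the bounds on $\mathcal R_\alpha$ remain valid for the loss $\|T_1\circ f-f_0\|^2_{2,\mathrm P_X}$.*

The proof is given in Appendix B.2. The width condition in c) is empty for one hidden layer.

### 4.3 Lower bound

**Theorem 3.** *Let $m$ be an odd positive integer, $d\ge20m+52$ and $Q=\lceil16\,n^{2/(d-2)}\log n\rceil$. There is a distribution $\mathrm P_X$, depending only on $n,d,m$ and $r/\alpha$, with the following property. For every prior satisfying Assumption 1 and every*
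$$f_0(x)=\lambda\,\rho(x^{(1)})^m,\qquad \lambda\in[1/2,1],$$
*we have*
$$\mathbb E_0\|\bar f-f_0\|_{2,n}^2\ \ge\ c\,\varepsilon_n^2\,Q^{-6m-16}.$$
*The same bound holds in $\|\cdot\|_{2,\mathrm P_X}$.*

The proof is given in Appendix B.3. For $m=1$, the true function is a single neuron and belongs to $\mathcal B_d(1)$. If $d\ge\log n$, then $Q\le C\log n$. Thus Theorems 2 and 3 determine the best dimension-free risk, over all admissible priors and all depth-$L$ architectures with smallest width $r$. It is $\varepsilon_n^2$ up to logarithmic factors, for every fixed $\alpha<1$ and every $\alpha\ge1$ allowed by (1).

The exponent has a simple explanation. A neuron with incoming and outgoing weights of size $t$ contributes $\gamma t^2/\sqrt r$ to the output. Learning one feature therefore costs $\sqrt r/\gamma$ in log prior probability. The other neurons fit noise and cause a squared error of order $\alpha\gamma^2$. Balancing this against $\sqrt r/(\alpha n\gamma)$ gives $\varepsilon_n^2$.

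**Remark 1 (Cold posterior effect).** Take $r=n^a$ with $1/2<a\le2$, $d\ge\log n$, and an architecture as in Theorem 2c). Every ordinary posterior under Assumption 1 has worst-case squared error at least $n^{-(2-a)/3}$, up to logarithmic factors. On the same architecture, the cold posterior with $\alpha=r/(\sqrt n\log^2n)$ attains $n^{-1/2}$ up to logarithmic factors.

**Remark 2.** The bound on $\mathcal P$ in Theorem 2b) is also sharp, for any choice of widths. The mismatched estimation formula of Verdú (2010) gives
$$\mathcal P=\frac12\int_0^1\mathbb E\|\bar f_t-f_0\|_{2,n}^2\,dt,$$
where $\bar f_t$ is the ordinary posterior mean at noise variance $1/t$. Apply Theorem 3 for $t\in[1/4,1]$ with $\lambda=\sqrt t$ and with $\gamma$ replaced by $\sqrt t\gamma$. This yields $\mathcal P\ge c\varepsilon_n^2Q^{-22}$ for $f_0=\rho(x^{(1)})$.

### 4.4 Avoiding the curse of dimensionality

A function with the hierarchical composition structure of Kong and Kim (2025, Definition 2) is a bounded Lipschitz function of $k$ coordinates. The number $k$ depends on the structure but not on $d$. The next theorem identifies the widths at which the ordinary posterior can exploit this.

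**Theorem 4.** *Let $\alpha=1$ and $r_1=\dots=r_L=\lceil n^a\rceil$.*

*a) Let $1/2<a<2$ and $f_0(x)=g(Ux)$, where $g:\mathbb R^k\to\mathbb R$ is bounded and Lipschitz and $\|U\|_{\rm op}\le1$. For all $d$ and $\mathrm P_X$, the prior of Theorem 2 satisfies*
$$\mathcal R_1\le C_g\,n^{-(2-a)/(6k+18)}\log n .$$

*b) Let $a\ge2$, let $m$ be odd and fix $d\ge20m+52$. For $f_0=\rho(x^{(1)})^m$ and all large $n$, there is a $\mathrm P_X$ such that every prior satisfying Assumption 1 has*
$$\mathcal R_1\ge n^{-(12m+35)/(d-2)}.$$

The proof is given in Appendix B.4. In b), the true function depends on one coordinate and can have any prescribed finite smoothness, yet the exponent tends to zero as $d$ grows. The prior in a) uses no knowledge of $k$, $g$ or $U$.

## 5 Bayesian Neural Networks adaptive at every width

The bound on $s_l$ in Assumption 1 is essential. If the biases are very diffuse, almost every neuron is affine on $\mathcal X$. The unused neurons then span a space of small dimension, and a subnetwork can ignore them at little cost.

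**Theorem 5.** *Fix $d$ and $B\ge1$. Let all hidden widths equal $r$, and let $L\le n$ and $k\le\min(r,n)$. Give the unnormalized network independent $N(0,1)$ weights and independent $N(0,\tau^2)$ biases, where $\tau=(nr)^{L+1}$. Let $f^*$ be any ReLU network with $L$ hidden layers of width $k$ and parameters in $[-B,B]$. For bounded $f_0$, fixed $\alpha<1$ and large $n$,*
$$\mathcal R_\alpha+\mathcal P\le C_{d,B,\alpha}\Big(\|f^*-f_0\|_\infty^2+\frac{k^2L^3\log(nr)}n\Big).$$

The proof is given in Appendix C. At fixed depth and polynomial width, a single neuron is now learned at the rate $(\log n)/n$, in contrast with Theorem 3.

Now let $f_0$ have a hierarchical composition structure whose components have smoothness and dimension $(\beta',d')$. Put $\phi_n=\max n^{-\beta'/(2\beta'+d')}$. Kong and Kim (2025, Appendix B.5 of the arXiv version) construct a network with bounded parameters, depth $O(\log n)$, width $O(\sqrt n\phi_n)$ and uniform error $O(\phi_n)$. Its depth can be increased using $t=\rho(t)-\rho(-t)$. With $L=\lceil\log^2n\rceil$ and any $r\ge\sqrt n$, Theorem 5 therefore gives
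$$\mathcal R_\alpha+\mathcal P=O\big(\phi_n^2\log^6n\,\log(nr)\big).$$
This requires neither knowledge of the structure nor a prior on the width.

## 6 Discussions

Under the usual scalings, a Gaussian BNN can learn features well beyond the regime $r\asymp n$, and loses this ability at $r\asymp n^2$. Overparameterization nevertheless has a cost. Every polynomial increase of the width beyond $\sqrt n$ worsens the best dimension-free rate of the ordinary posterior, until no polynomial rate remains. Cooling removes this cost, and so do diffuse biases in fixed dimension, in the sense of Theorem 5.

Several questions remain. We do not know whether Theorem 2c) holds for deep networks of equal widths, or whether Theorem 5 holds for $\mathcal R_1$. Our bounds match in high dimension but leave a gap of $n^{O(1/d)}$ for fixed $d$. The lower bound is a worst-case statement over designs, and we have assumed a known noise variance.

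## Appendix A. Proofs for Section 3

We use the following consequence of Gaussian integration by parts. For standard Gaussian $(w,b)$ and fixed $u,\varphi,s$,
$$\mathbb E\big[(w^\top u)\,\rho(w^\top\varphi+sb)\big]=u^\top\varphi/2. \tag{A.1}$$

**Proof of Theorem 1.** We may assume that $K=4^I$ for an integer $I\ge0$. Draw layers $1,\dots,L-1$ from the prior. A *label* is an independent copy of the triple $(\varsigma,u,v)$ representing $f_0$.

*Step 1: linear functions of the input.* For a label, put
$$u_0=u,\qquad u_l=\sqrt{2/r_l}\,W_lu_{l-1},\qquad y(x)=u_{L-1}^\top\Phi_{L-1}(x)+v .$$
By (A.1), $u_l^\top\Phi_l(x)$ is a martingale in $l$. It is an average of $r_l$ conditionally independent terms, so its increment has conditional variance at most $C|u_{l-1}|^2(|\Phi_{l-1}(x)|^2+1)/r_l$. The fourth moments of $|u_l|$ and $|\Phi_l(x)|$ are bounded by induction. Hence
$$\mathbb E\big(y(x)-u^\top x-v\big)^2\le C/r. \tag{A.2}$$

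*Step 2: construction of $\nu$.* A *unit* with a given label, gain $t$ and coefficient $\lambda$ is a neuron of layer $L$ modified as follows. Its incoming weights and bias are shifted by $t(u_{L-1},v)$. Its outgoing weight is shifted by $\varsigma\lambda\sqrt{r/2}/(\gamma t)$. The outgoing shift contributes
$$\varsigma\lambda\,\rho\big(y(x)+\zeta/t\big)$$
to $f(x)$. Given the earlier layers, $\zeta\sim N(0,|\Phi_{L-1}(x)|^2+1)$, independently across neurons and of the labels.

For $i=0,\dots,I$, draw $k_i=4^{I-i}$ labels. For each label create a unit with gain $2^i$ and coefficient $B/k_i$. If $i\ge1$, create a second unit with the same label, gain $2^{i-1}$ and coefficient $-B/k_i$. This uses at most $2K\le r$ neurons. Let $\nu$ be the resulting law of the parameters.

*Step 3: divergence.* By the chain rule and convexity, $\mathrm{KL}(\nu\|\Pi_{\gamma,s})$ is at most half the expected squared norm of all shifts. Level $i$ contributes at most
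$$Ck_i\Big(4^i+\frac{B^2r}{\gamma^2k_i^24^i}\Big)=C\Big(K+\frac{B^2r}{\gamma^2K}\Big).$$

*Step 4: error.* Condition on the earlier layers. The means of the unit contributions telescope to $B\,\mathbb E[\varsigma\rho(y(x)+2^{-I}\zeta)]$. By (A.2), this differs from $f_0(x)$ by at most $CB^2/K$ in mean square.

Different labels contribute conditionally independent terms. Since $\rho$ is 1-Lipschitz, a label at level $i$ contributes a term with second moment at most $C(B/k_i)^24^{-i}$. The expected conditional variance is therefore at most $C(I+1)B^2/K$.

Finally, the unshifted part of the output layer contributes a centered term of variance $\gamma^2(\mathbb E_\nu|\Phi_L(x)|^2+1)$. The squared gains sum to at most $2(I+1)K\le(I+1)r$, so this variance is at most $C(I+1)\gamma^2$. ∎

## Appendix B. Proofs for Section 4

Given the design, we identify functions with their vectors of values in $\mathbb R^n$. Put $h=f-f_0$ and
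$$Z_\alpha=\int e^{\alpha\langle\xi,h\rangle-\alpha|h|^2/2}\,d\Pi,\qquad \mathcal K_\alpha=\inf_\nu\Big\{\Delta(\nu,f_0)+\frac{\mathrm{KL}(\nu\|\Pi)}{\alpha n}\Big\}.$$
We repeatedly use the variational inequality $\int g\,d\nu\le\mathrm{KL}(\nu\|\Pi)+\log\int e^gd\Pi$. It gives
$$-\log Z_\alpha\le\mathrm{KL}(\nu\|\Pi)+\frac{\alpha n}2\Delta(\nu,f_0)-\alpha\Big\langle\xi,\int h\,d\nu\Big\rangle, \tag{B.1}$$
and hence $-\mathbb E_0\log Z_\alpha\le\alpha n\mathcal K_\alpha$.

Given $(\gamma,s)$ and the hidden layers, the prior of $f\in\mathbb R^n$ is centered Gaussian. Write its covariance as $G/\alpha$. The conditional posterior is then
$$N\big(\mu,\ \alpha^{-1}G(I+G)^{-1}\big),\qquad \mu=G(I+G)^{-1}Y. \tag{B.2}$$
In particular,
$$\int|h|^2d\Pi_{n,\alpha}\le2|Y|^2+2|f_0|^2+n/\alpha. \tag{B.3}$$

### B.1 Auxiliary lemmas

The first lemma collects standard information inequalities; see Zhang (2006) and Bhattacharya et al. (2019) for results of this type.

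**Lemma B.1.** *For any prior:*

*a) $\mathcal R_\alpha\le2\mathcal K_\alpha/(1-\alpha)$ for $\alpha<1$.*

*b) $\mathcal P\le\mathcal K_1$ and $\mathcal R_1\le2\sqrt{\mathcal P}+4\mathcal P$.*

*c) If $\alpha\le1$ and $\|f_0\|_\infty\le1$, then $\mathbb E_0\int\|T_1\circ f-f_0\|^2_{2,\mathrm P_X}d\Pi_{n,\alpha}\le C(\mathcal R_\alpha+\mathcal K_\alpha)$.*

*Proof.* a) Jensen's inequality gives
$$\frac{\alpha(1-\alpha)}2\int|h|^2d\Pi_{n,\alpha}\le\log\int e^{\alpha\langle\xi,h\rangle-\alpha^2|h|^2/2}d\Pi-\log Z_\alpha .$$
The first term on the right has nonpositive expectation.

b) The chain rule gives $n\mathcal P=-\mathbb E_0\log Z_1\le n\mathcal K_1$. Consider two joint laws of the data and $f$. Under $\mathbb P$, the data come from $f_0$ and $f$ comes from the posterior. Under $\mathbb Q$, $f$ comes from the prior and the data come from $f$. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)=n\mathcal P$. For $t>0$, the variable
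$$\frac{t|h|^2}{1+2t}-t|Y-f_0|^2+\frac n2\log(1+2t)$$
has exponential mean one under $\mathbb Q$. The variational inequality yields
$$\frac{t\,\mathcal R_1}{1+2t}\le\mathcal P+t-\frac12\log(1+2t)\le\mathcal P+t^2.$$
Take $t=\sqrt{\mathcal P}$.

c) Let $D=\mathbb E_0\mathrm{KL}(\Pi_{n,\alpha}\|\Pi)$ and $J=\alpha\mathbb E_0\int\langle\xi,h\rangle d\Pi_{n,\alpha}$. By (B.1), $D\le J+\alpha n\mathcal K_\alpha$. The variational inequality for $2\alpha\langle\xi,h\rangle-2\alpha^2|h|^2$ gives $J\le D/2+\alpha^2n\mathcal R_\alpha$. Hence $D\le2n(\mathcal R_\alpha+\mathcal K_\alpha)$.

For $g=(T_1\circ f-f_0)^2/4\in[0,1]$, we have $\mathbb E\exp\big(\frac n2\int g\,d\mathrm P_X-\sum_ig(X_i)\big)\le1$. One more application of the variational inequality proves the claim. ∎

For a probability vector $\pi$ on a finite subset of $\mathcal X$, put $\|\Phi\|_\pi^2=\sum_z\pi_z|\Phi(z)|^2$.

**Lemma B.2.** *Let $\max_ls_l\le A$, and let $F$ be 1-Lipschitz for $\|\cdot\|_\pi$. Under $\Pi_{\gamma,s}$ we have $\mathrm{Var}\,F(\Phi_L)\le C/r$. Moreover, for $0<H\le r$,*
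$$\Pi_{\gamma,s}\Big(|F(\Phi_L)-\mathbb EF(\Phi_L)|>C\sqrt{H/r}\Big)\le3Le^{-H}.$$

*Proof.* Passing two inputs through the same random layer multiplies their squared $\|\cdot\|_\pi$-distance by at most 2 in expectation. Thus $F_l(\Phi)=\mathbb E[F(\Phi_L)\mid\Phi_l=\Phi]$ is $2^{L/2}$-Lipschitz.

Put $R_l^2=\|\Phi_{l-1}\|_\pi^2+s_l^2$. Given $\Phi_{l-1}$, we have $\mathbb E\|\Phi_l\|_\pi^2=R_l^2$, and the map $(W_l,b_l)\mapsto\Phi_l$ is $\sqrt{2/r}\,R_l$-Lipschitz. The Gaussian Poincaré inequality, applied to the martingale increments $F_l(\Phi_l)-F_{l-1}(\Phi_{l-1})$, gives the variance bound.

By Gaussian concentration, with conditional probability at least $1-3e^{-H}$ the $l$-th increment is at most $CR_l\sqrt{H/r}$ in absolute value and $\|\Phi_l\|_\pi\le3R_l$. On the intersection of these events, all $R_l$ are at most $C$. ∎

**Lemma B.3.** *Fix vectors $\varphi_1,\dots,\varphi_n$, let $w$ be standard Gaussian, and put $J(w)=\sum_i\xi_i\rho(w^\top\varphi_i)$. Define*
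$$S(\xi,\varphi)=\inf\{t>0:\mathbb E_w\exp(J(w)^2/t^2)\le2\}.$$
*Then $S$ is a seminorm in $\xi$, and*
$$\mathbb E_\xi S\le C\Big(\sum_i|\varphi_i|^2\Big)^{1/2},\qquad |S(\xi,\varphi)-S(\xi,\varphi')|\le2\sum_i|\xi_i|\,|\varphi_i-\varphi_i'|.$$

*Proof.* The seminorm property and the second bound follow from the triangle inequality for the Orlicz norm. For the first bound, put
$$M(w)=\sup\{|J(tw+u)|:0\le t\le1,\ |u|\le1\}.$$
The Gaussian contraction principle (Ledoux and Talagrand, 1991, Corollary 3.17) removes $\rho$ from this supremum at the cost of a factor 2 in expectation. Hence $\mathbb E_{\xi,w}M\le4(\sum_i|\varphi_i|^2)^{1/2}$.

Fix $\xi$. The set $\mathcal A=\{M\le2\mathbb E_wM\}$ has Gaussian measure at least $1/2$. By homogeneity, $|J(w)|\le(1+|w-w'|)M(w')$ for all $w'$. Therefore
$$|J(w)|\le2\big(1+\mathrm{dist}(w,\mathcal A)\big)\,\mathbb E_wM.$$
Gaussian isoperimetry gives $\Pr(\mathrm{dist}(w,\mathcal A)>t)\le e^{-t^2/2}$, so $S\le C\,\mathbb E_wM$. ∎

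### B.2 Proof of Theorem 2

Apply Theorem 1 with $K=\alpha n\varepsilon_n^2/2$. By (1), we have $1\le K\le r/2$ and $\varepsilon_n^4\ge1/n$. We obtain $\nu$ with
$$\kappa:=\Delta(\nu,f_0)+\frac{\mathrm{KL}(\nu\|\Pi)}{\alpha n}\le C\varepsilon_n^2\log n .$$
Parts a) and b) follow from Lemma B.1. The statement on population loss also follows from it, once c) is proved.

For c), condition on the design. By (B.3), $\mathcal R_\alpha\le C$, so we may assume $\kappa\le1$. Use Lemma B.3 with $\varphi_i=(\Phi_{L-1}(X_i),1)$, and let $\bar S(\xi)$ be the prior mean of $S$. This is a seminorm with $\mathbb E\bar S\le C\sqrt n$. A seminorm is Lipschitz with constant $\sqrt{\pi/2}$ times its Gaussian mean. Hence the event
$$\Omega=\{|\xi|^2\le4n,\ \bar S^2\le Cn\log n\}$$
has probability at least $1-n^{-2}$. By (B.3), its complement contributes at most $C/n$ to $\mathcal R_\alpha$.

Fix $\xi\in\Omega$. Apply Lemma B.2 to the first $L-1$ layers, with $\pi_i\propto|\xi_i|$ and $H=6\alpha n$. These layers have widths at least $\alpha n^2$, and $\sum_i|\xi_i|\le2n$. Thus the set
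$$\Theta=\{S\le\bar S+C\sqrt n\}$$
satisfies $\Pi(\Theta^c)\le Ce^{-6\alpha n}$. For $L=1$, it is the whole parameter space.

The integrand of $Z_\alpha$ is at most $e^{2\alpha n}$, and (B.1) gives $Z_\alpha\ge e^{-3\alpha n}$. Therefore $\Pi_{n,\alpha}(\Theta^c)\le Ce^{-n}$. Since $\Theta$ concerns only hidden layers, (B.2) shows that $\Theta^c$ contributes at most $Ce^{-n}$ to the risk.

On $\Theta$, condition (1) gives $\alpha^2\gamma^2S^2\le C\alpha\varepsilon_n^2n\log n\le r$. Integrating first the output layer and then layer $L$, we get
$$\mathbb E_\Pi\big[e^{\alpha\langle\xi,f\rangle}\mid\Phi_{L-1}\big]=e^{\alpha^2\gamma^2(\sum_i\xi_i)^2/2}\Big(\mathbb E_we^{\alpha^2\gamma^2J(w)^2/r}\Big)^r\le\exp\Big(\alpha\varepsilon_n^2\Big[S^2+\Big(\sum_i\xi_i\Big)^2\Big]\Big).$$
The last step is Jensen's inequality. Using Jensen's inequality again, together with (B.1),
$$\frac\alpha2\int_\Theta|h|^2d\Pi_{n,\alpha}\le\log\Big(1+Z_\alpha^{-1}\int_\Theta e^{\alpha\langle\xi,h\rangle}d\Pi\Big)$$
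$$\le\log2+\alpha n\kappa+\alpha\varepsilon_n^2\Big[Cn\log n+\Big(\sum_i\xi_i\Big)^2\Big]+\alpha\Big|\Big\langle\xi,\int f\,d\nu\Big\rangle\Big| .$$
The last term has expectation at most $2\alpha\sqrt n\le2\alpha n\varepsilon_n^2$. Taking expectations and dividing by $\alpha n/2$ proves c). ∎

### B.3 Proof of Theorem 3

The design has two parts. On one, a small output scale forces a bias. On the other, a large output scale forces the posterior to fit noise.

Put $N=\lfloor n\varepsilon_n^2Q^{-2m-5}\rfloor$. By (1), $\sqrt n\le n\varepsilon_n^2\le\min(n,r/\alpha)$. The condition on $d$ gives $Q^{2m+5}\le n^{1/5+o(1)}$, so $N\ge n^{1/4}$.

**The design.** By a volume argument, the ball of radius $1/2$ in $\mathbb R^{d-2}$ contains $n$ points at mutual distance at least $n^{-1/(d-2)}/2$. Lift them by $y\mapsto(y,\sqrt{1-|y|^2})$. This gives unit vectors $z_1,\dots,z_n\in\mathbb R^{d-1}$ with
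$$0\le z_i^\top z_k\le1-\eta\quad(i\ne k),\qquad \eta=n^{-2/(d-2)}/8,\qquad \eta Q\ge2\log n .$$

Let $E$ be the error of best uniform approximation of $\rho(t)^m$ on $[-1/2,1/2]$ by polynomials of degree $Q$. Since $\rho(t)^m=(|t|^m+t^m)/2$, the theorem of Bernstein (1938) gives $E\ge cQ^{-m}$. By Chebyshev's alternation theorem, there are distinct $t_1,\dots,t_{Q+2}\in[-1/2,1/2]$ and weights $\omega_j$ such that
$$\sum_j|\omega_j|=1,\qquad\sum_j\omega_jt_j^q=0\quad(0\le q\le Q),\qquad\sum_j\omega_j\rho(t_j)^m=E .$$

Define two disjoint sets of unit vectors,
$$\mathcal Z_1=\Big\{\big(t_j,\pm\sqrt{1-t_j^2}\,z_i\big):j\le Q+2,\ i\le N\Big\},\qquad\mathcal Z_0=\{(0,z_i):N<i\le2N\}.$$
Let $\psi$ be the signed measure giving weight $\omega_j/(2N)$ to each point of $\mathcal Z_1$ with first coordinate $t_j$. Then $\psi(1)=0$ and $\psi(f_0)=\lambda E$. Also, $f_0$ vanishes on $\mathcal Z_0$.

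Let $\mathrm P_X$ give mass $Q/n$ to each point of $\mathcal Z_1$. Spread the remaining mass, which is at least $1/2$, uniformly over $\mathcal Z_0$. The support has $N'\le3QN$ points.

**Lemma B.4.** *Let $M_l$ be the matrix with columns $\Phi_l(x)$, $x\in\mathcal Z_0$. Suppose that $\max_ls_l\le A$ and $H\le cr/Q^2$. With $\Pi_{\gamma,s}$-probability at least $1-9Le^{-H}$:*

*(i) $|\psi(\Phi_L)|^2\le C(1/N+H/r)$.*

*(ii) At least $cN/Q^2$ singular values of $M_L$ exceed $c/Q$.*

*Proof.* (i) For unit vectors $x,x'$, the standard Gaussian vectors $W_1x$ and $W_1x'$ have correlation $x^\top x'$. Expanding $\Phi_L$ in Hermite polynomials of $W_1x$ gives
$$\mathbb E\,\Phi_L(x)^\top\Phi_L(x')=\sum_{q\ge0}c_q(x^\top x')^q,\qquad c_q\ge0,\quad\sum_qc_q\le C.$$

For fixed $x'$ and $i$, sum $(x^\top x')^q$ over the two signs in $x=(t,\pm\sqrt{1-t^2}z_i)$. The result is a polynomial in $t$ of degree at most $q$. Thus $\psi$ annihilates all terms with $q\le Q$.

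Two points of $\mathcal Z_1$ with different indices $i$ satisfy $|x^\top x'|\le1-3\eta/4$. Pairs with the same index have total weight $1/N$ under $|\psi|\otimes|\psi|$. Hence
$$\mathbb E|\psi(\Phi_L)|^2\le C(1/N+e^{-3\eta Q/4})\le C/N.$$
Now apply Lemma B.2 with $\pi=|\psi|$.

(ii) For a random matrix $V$, norm duality and the Cauchy–Schwarz inequality give
$$(\mathbb E\langle V,M_l\rangle)^2\le\mathbb E\|V\|_{\rm op}^2\ \mathbb E\|M_l\|_*^2. \tag{B.4}$$

For $l=1$, let $y_j(x)$ be the pre-activations and take $V_{jx}=-\cos(\sqrt Q\,y_j(x))/\sqrt{r_1}$. Let $p$ be the $N(0,1+s_1^2)$ density. Integration by parts gives
$$\mathbb E\langle V,M_1\rangle=-\sqrt2N\int_0^\infty yp(y)\cos(\sqrt Qy)\,dy=\sqrt2N\Big(\frac{p(0)}Q+O(Q^{-3/2})\Big)\ge\frac{cN}Q .$$
The off-diagonal entries of $\mathbb EV^\top V$ lie in $[0,e^{-\eta Q}]$, so its operator norm is at most 2. The rows of $V$ are independent and have squared norm at most $N/r_1$.

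The matrix Chernoff inequality (Tropp, 2015, Section 5.1) states that independent positive semidefinite $N\times N$ matrices $X_j$ of norm at most $R$ satisfy $\mathbb E\|\sum_jX_j\|_{\rm op}\le2\|\sum_j\mathbb EX_j\|_{\rm op}+R\log N$. Hence $\mathbb E\|V\|_{\rm op}^2\le5$, and (B.4) gives $\mathbb E\|M_1\|_*^2\ge cN^2/Q^2$.

For $l\ge2$, condition on $M_{l-1}$. Choose $U$ with $\|U\|_{\rm op}\le1$ and $\langle U,M_{l-1}\rangle=\|M_{l-1}\|_*$, and put $V=\sqrt{2/r_l}\,W_lU$. By (A.1), $\mathbb E\langle V,M_l\rangle=\|M_{l-1}\|_*$. Since $U$ has rank at most $N\le r_l$, we have $\mathbb E\|V\|_{\rm op}^2\le C$. Applying (B.4) conditionally and iterating, we obtain $\mathbb E\|M_L\|_*^2\ge cN^2/Q^2$.

Both $\|M_L\|_*/N$ and $\|M_L\|_F/\sqrt N$ are 1-Lipschitz for the uniform $\pi$ on $\mathcal Z_0$. The variance bound in Lemma B.2 gives $\mathbb E\|M_L\|_*\ge cN/Q$. Its tail bound then gives $\|M_L\|_*\ge c'N/Q$ and $\|M_L\|_F^2\le CN$ with probability at least $1-6Le^{-H}$. On this event, the singular values exceeding $c'/(2Q)$ sum to at least $c'N/(2Q)$. The Cauchy–Schwarz inequality proves (ii). ∎

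**Proof of Theorem 3.** Every support point has expected count at least $Q$. By Chernoff's bound, with probability at least $1-2/n$ all counts lie between half and twice their expectations. Fix such a design. On it, $\|\cdot\|_{2,n}^2\le2\|\cdot\|_{2,\mathrm P_X}^2$. It therefore suffices to prove
$$\mathbb E_\xi|\bar f-f_0|^2\ge cNQ^{-4m-11}. \tag{B.5}$$

*Step 1: Lemma B.4 holds under the posterior.* Let $\mathsf P$ be the orthogonal projection onto the vectors in $\mathbb R^n$ that are constant on repeated design points. It has rank $N'$. Since $|f_0|^2\le5Q^2N$, a chi-square bound gives
$$\mathbb E|\mathsf PY|^2\le6Q^2N,\qquad\Pr\big(|\mathsf PY|^2>12Q^2N\big)\le e^{-N}.$$

The posterior density with respect to the prior is proportional to $\exp(-\alpha|\mathsf PY-f|^2/2)\le1$. Given $(\gamma,s)$ and the hidden layers, the prior mean of this factor is at least
$$\det(I+G)^{-1/2}\exp(-\alpha|\mathsf PY|^2/2).$$
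The matrix $G$ has rank at most $N'$, and $\mathrm{tr}\,G\le n^C$ with prior probability at least $1/2$. Thus, when $|\mathsf PY|^2\le12Q^2N$, the normalizing constant under every $\Pi_{\gamma,s}$ is at least $e^{-H/2}$, where
$$H=C_1\alpha Q^2N$$
and $C_1$ is a large constant. We have $H/r\le CQ^{-2m-3}$, so Lemma B.4 applies. Conditionally on any $(\gamma,s)$, its conclusions fail with posterior probability at most $9Le^{-H/2}$.

From now on, probabilities refer to drawing $Y$ from the true model and then drawing $(\gamma,s)$ and the hidden layers from the posterior. Let $\mathcal G$ be the event that $|\mathsf PY|^2\le12Q^2N$ and that (i) and (ii) hold. We have shown that $\Pr(\mathcal G^c)\le Ce^{-N}$. For a large constant $C_2$, define
$$\gamma_*^2=\frac{C_2Q^2N}{\alpha n},\qquad p_*=\Pr(\mathcal G,\ \gamma>\gamma_*).$$

*Step 2: the case $p_*>Q^{-2m-3}$.* Each point of $\mathcal Z_0$ occurs at least $n/(4N)$ times, so
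$$\sum_i\Phi_L(X_i)\Phi_L(X_i)^\top\succeq\frac n{4N}M_LM_L^\top.$$
By (ii), on $\mathcal G\cap\{\gamma>\gamma_*\}$ the matrix $G$ has at least $cN/Q^2$ eigenvalues greater than 1.

The Jacobian of $Y\mapsto\bar f$ is $\alpha$ times the posterior covariance of $f$. Gaussian integration by parts, the law of total variance and (B.2) give
$$\mathbb E\langle\mathsf P\xi,\bar f-f_0\rangle=\alpha\,\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(f\mid Y)\ge\mathbb E\,\mathrm{tr}\,G(I+G)^{-1}\ge cp_*N/Q^2 .$$
Since $\mathbb E|\mathsf P\xi|^2\le3QN$, the Cauchy–Schwarz inequality yields $\mathbb E|\bar f-f_0|^2\ge cp_*^2N/Q^5$. This is (B.5).

*Step 3: the case $p_*\le Q^{-2m-3}$.* Let $(\bar w,\bar b)$ be the conditional posterior mean of the output layer. It minimizes $|w|^2+b^2+\alpha|\mathsf PY-f|^2$, so $|\bar w|^2\le\alpha|\mathsf PY|^2$. Since $\psi(1)=0$, the conditional mean $\mu$ in (B.2) satisfies $\psi(\mu)=\gamma\bar w^\top\psi(\Phi_L)$. By (i), on $\mathcal G\cap\{\gamma\le\gamma_*\}$,
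$$\psi(\mu)^2\le C\gamma_*^2\,\alpha Q^2N\Big(\frac1N+\frac Hr\Big)\le C\Big(\frac{Q^4N}n+\frac{\alpha Q^6N^3}{nr}\Big)\le CQ^{-2m-1}.$$
Here we used $N\le nQ^{-2m-5}$ and $\alpha(n\varepsilon_n^2)^3\le nr$.

Every point of $\mathcal Z_1$ is observed, so $|\psi(g)|\le|g|/\sqrt N$ for every function $g$. Moreover, $|\mu|\le|\mathsf PY|$ always holds. Consequently,
$$|\mathbb E\psi(\bar f)|\le\mathbb E|\psi(\mu)|\le CQ^{-m-1/2}+CQ\sqrt{p_*+Ce^{-N}}\le CQ^{-m-1/2}.$$
On the other hand, $\psi(f_0)=\lambda E\ge cQ^{-m}$. For large $n$ it follows that
$$\mathbb E|\bar f-f_0|^2\ge N\big(\mathbb E\psi(\bar f)-\psi(f_0)\big)^2\ge cNQ^{-2m}.$$
This implies (B.5) and completes the proof. ∎

### B.4 Proof of Theorem 4

a) Multiply $g$ by a smooth compactly supported function equal to one on the unit ball, and mollify at a scale $\delta\le1$. The resulting function $g_\delta$ is within $C_g\delta$ of $g$ on the ball, and
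$$\int(1+|\omega|^2)\,|\hat g_\delta(\omega)|\,d\omega\le C_g\delta^{-k-2}.$$
Taylor's formula with integral remainder shows that $x\mapsto\cos(\omega^\top Ux+\vartheta)$ belongs to $\mathcal B_d(C(1+|\omega|^2))$. By Fourier inversion, $g_\delta(U\,\cdot)\in\mathcal B_d(C_g\delta^{-k-2})$.

Theorem 1, with $K$ chosen as in Appendix B.2, gives
$$\mathcal K_1\le C_g\big(\delta^2+\delta^{-2k-4}\varepsilon_n^2\log n\big).$$
Take $\delta=\varepsilon_n^{1/(k+3)}$. Lemma B.1b) yields $\mathcal R_1\le C_g\varepsilon_n^{1/(k+3)}\log n$, and $\varepsilon_n\le Cn^{-(2-a)/6}$.

b) Here $\varepsilon_n=1$. Apply Theorem 3 and absorb the logarithmic factors into $n^{-1/(d-2)}$. ∎

## Appendix C. Proof for Theorem 5

Put $M=nr$, $\delta=\tau^{-4}$ and $D=1+d+kL$. Call the output neuron and the first $k$ neurons of each hidden layer *selected*. Let $z_l(x)$ be the vector of all activations in layer $l$, with $z_0(x)=x$. We regard all input coordinates as selected.

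We construct an event, layer by layer, on which $\|W_l\|_F\le M$, $|b_l|\le M\tau$, and each unselected neuron has a pre-activation of constant sign on $\mathcal X$. If this holds up to layer $l\le L$, then
$$|z_l(x)|\le3M^l\tau\le\tau^2.$$
Moreover, every activation is a linear combination of $1$, the coordinates of $x$ and the selected activations. Hence the unselected parts of the vectors $z_l(x)$, $x\in\mathcal X$, span a space $\mathcal V_l$ of dimension at most $D$.

*Unselected neurons of layer $l+1\le L$.* We impose three conditions:

- Their weights have total squared norm at most $8r\max(r,d)$.
- Their biases have total squared norm at most $8r\tau^2$.
- None of their pre-activations at $x=0$ lies in $[-M^L,M^L]$.

Given the earlier layers, these conditions fail with probabilities at most $1/8$, $1/8$ and $rM^L/\tau=1/n$. They hold together with probability at least $1/2$.

*Selected neurons of layer $l+1\le L+1$.* For each such neuron we also impose three conditions:

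- Its bias and its weights on selected inputs are within $\delta$ of those of $f^*$.
- Its remaining weight vector has coordinates in $[-\delta,\delta]$ in an orthonormal basis of $\mathcal V_l$.
- The component of that vector orthogonal to $\mathcal V_l$ has squared norm at most $2r$.

By rotation invariance, these conditions have conditional probability at least $(c\delta)^{2D+1}/(2\tau)$.

For large $n$, the six conditions imply $\|W_{l+1}\|_F\le M$ and $|b_{l+1}|\le M\tau$. The hidden pre-activations are then $M^L$-Lipschitz, so the unselected ones have constant sign. This completes the induction. The resulting event $\mathcal E$ satisfies
$$-\log\Pi(\mathcal E)\le C(kL+1)D\log\tau\le Ck^2L^3\log(nr).$$

Let $e_l$ be the largest uniform error between a selected neuron of layer $l$ and its counterpart in $f^*$. On $\mathcal E$ we have $e_0=0$ and
$$e_{l+1}\le B\max(k,d)\,e_l+\delta\big(2\sqrt D\,\tau^2+1\big)\le Me_l+M\delta\tau^2.$$
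Hence $\|f-f^*\|_\infty=e_{L+1}\le2\delta\tau^3\le1/n$. Taking $\nu=\Pi(\cdot\mid\mathcal E)$ gives, for $\alpha\le1$,
$$\mathcal K_\alpha\le2\|f^*-f_0\|_\infty^2+\frac{Ck^2L^3\log(nr)}{\alpha n}.$$
Lemma B.1a) and b) complete the proof. ∎
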